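# The Collapse Criterion as a Completed Square in Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhang, Zhang and Chen found that the collapsed solution of a deep Gaussian variational autoencoder is stable when the decoder variance exceeds the largest eigenvalue of the data covariance. We give a short proof of this criterion and its converse. Once the encoder is written as its density ratio to the prior, completing one square gives an identity for the second variation whose sign can be read off. The proof covers all nonlinear perturbations and all data with finite second moments. It uses no block Hessian, whitening, Hermite expansion or Schur complement. The same step has a one-line version for perturbations of any size. For Gaussian data, that version shows that collapse is globally optimal exactly at and above the threshold. A two-point dataset shows that for general data the criterion is only local.

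**Keywords:** Variational autoencoders; Posterior collapse; Second variation

## 1. Introduction

A variational autoencoder (VAE) trains an encoder and a decoder together by maximizing the evidence lower bound (ELBO) [1]. Training sometimes returns an encoder that outputs the prior for every input, so that the latent variable carries no information [2]. This is *posterior collapse*.

Li, Zhang, Zhang and Chen [3] treated collapse as a phase transition. Their main result is that, with no restriction on the form of the networks, the collapsed solution is stable when the decoder variance $s$ exceeds the largest covariance eigenvalue $\lambda$. Stable means that the second variation of the ELBO is negative definite. To prove it, they compute a block Hessian, whiten the data, expand three unknown functions in Hermite polynomials, and take a Schur complement. They also take the whitened data to be standard normal, so their derivation as written applies to Gaussian data.

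That work goes into finding which modes of the decoder couple to which modes of the encoder. The sign of the second variation can be found without this information. To first order, the encoder enters through a single scalar function, and one can complete the square in that function at each point.

Our contributions are these:

1. We prove the criterion and its converse from one identity, Eq. (6), for all data with finite second moments. The whole proof is Appendix A.
2. We extend the same step to finite perturbations. For Gaussian data, this strengthens stability to global optimality without any differentiation.
3. We show by example that global optimality can fail for other data, even when $s>10\lambda$.

Section 2 compares the known proofs, and Section 3 rewrites the ELBO. Section 4 states the results and checks them on examples. Section 5 describes their scope and Section 6 concludes. The derivations are in the appendices.

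## 2. Related works

**Linear models:** For linear encoders and decoders, the threshold is known from probabilistic principal component analysis and the theory of linear VAEs [4–6]. The unstable direction used below is the one found there.

**Later stability proofs:** Li [7] studies partially collapsed states and recovers the criterion for general data as a special case. That argument expands the decoder in Hermite modes and diagonalizes a residual operator, which reduces the Hessian to $2\times2$ blocks. Doutsas and Figliuzzi [8] treat many priors and likelihoods and control the Taylor remainder uniformly, but only for affine decoders. They minimize over the decoder bias, complete a square in the weight matrix, and then apply spectral and Cauchy–Schwarz bounds. Both papers go beyond ours in other directions. For the criterion of [3], the arguments compare as follows.

| Proof | Decoder | Steps after the second-order expansion |
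|---|---|---|
| [3] | arbitrary | whitening, Hermite expansions in data and latent variables, Schur complement |
| [7] | arbitrary | Hermite expansion in latent variables, operator diagonalization, $2\times2$ blocks |
| [8] | affine | elimination of bias and weights, spectral bounds, Cauchy–Schwarz |
| Here | arbitrary | $2ha-h^2=a^2-(h-a)^2$ |

The expansion itself is also shorter here, because only the first derivative of the encoder density is needed.

**Clustering and information theory:** The same eigenvalue gives the first critical temperature in deterministic annealing [9]. Rose's second derivative for that problem, taken after the cluster assignments are optimized, already consists of a covariance term and a square [10]. It is the closest precedent we know for Eq. (6). Wu et al. [11] expand the information bottleneck objective around a trivial encoder, and Rezende and Viola [12] optimize a VAE encoder as a free density. The quadratic approximation of the Kullback–Leibler (KL) divergence by the score is classical [13].

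Our bound for finite perturbations is an instance of the dual bound of rate–distortion theory [14]. The function $F$ in it is, up to normalization, Lindsay's gradient function for a one-point mixture [15]. Its Gaussian consequence can also be deduced from reverse water-filling [16]. We claim none of these tools as new. Our contribution is the short route to the criterion of [3].

## 3. Rewriting the evidence lower bound

Let the data $x\in\mathbb R^N$ have any distribution $p_{\rm data}$ with finite second moments, and write $\langle\cdot\rangle$ for the data average. Let $\Sigma$ be the covariance matrix and $\lambda$ its largest eigenvalue. A deep Gaussian VAE with latent variable $z\in\mathbb R^n$, $n\ge1$, consists of

$$
p_{\rm lat}(z)=\mathcal N(0,I),\qquad
q(z|x)=\mathcal N\big(\mu(x),\operatorname{diag}\sigma(x)^2\big),\qquad
p(x|z)=\mathcal N\big(f(z),sI\big).
\tag{1}
$$

The functions $f,\mu,\sigma$ are measurable and otherwise arbitrary, with $\sigma_j>0$. The decoder variance $s>0$ is fixed. In the notation of [3], $s=\sigma'^2$ and $\lambda=\max_i\xi_i^2$. The averaged ELBO is

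$$
\mathcal L=-\frac N2\ln(2\pi s)-\frac1{2s}\Big\langle\int|x-f(z)|^2q(z|x)\,dz\Big\rangle-K,
\qquad
K=\big\langle D_{\rm KL}\big(q(\cdot|x)\,\|\,p_{\rm lat}\big)\big\rangle .
\tag{2}
$$

The collapsed solution is $f=\langle x\rangle$, $\mu=0$, $\sigma=1$, and we call its value $\mathcal L^*$. Translating $x$ and $f$ together, we may assume $\langle x\rangle=0$.

Throughout, $\mathbb E$ denotes the average over **independent** $x\sim p_{\rm data}$ and $z\sim p_{\rm lat}$. We describe the encoder by the ratio

$$
r(x,z)=\frac{q(z|x)}{p_{\rm lat}(z)},\qquad\text{so that}\qquad \mathbb E\,r=1,\quad K=\mathbb E[r\ln r].
$$

In Eq. (2), expand $|x-f|^2$. The term $|x|^2$ does not depend on the encoder or decoder and belongs to $\mathcal L^*$. Hence, whenever $\mathcal L>-\infty$,

$$
\Delta\equiv\mathcal L-\mathcal L^*=\mathbb E\,[\,rw-r\ln r\,],
\qquad
w=\frac{x\cdot f(z)-\frac12|f(z)|^2}{s}.
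\tag{3}
$$

A *direction* is a triple of functions $u(z)\in\mathbb R^N$ and $m(x),t(x)\in\mathbb R^n$, identified up to null sets. It defines a path out of the collapsed solution and a second variation:

$$
f=\varepsilon u,\quad \mu=\varepsilon m,\quad \sigma=1+\varepsilon t,
\qquad\qquad
\delta^2\mathcal L=\lim_{\varepsilon\to0}\frac{2\Delta}{\varepsilon^2}.
\tag{4}
$$

Call a direction *regular* if $m$ and $t$ are bounded and $u$ grows at most polynomially. We show that the limit exists for regular directions and is a continuous quadratic form in the $L^2$ norm. Its unique continuous extension defines $\delta^2\mathcal L$ for all square-integrable directions. This extension is the form analyzed in [3].

## 4. Collapse criterion as a completed square

### Criterion

To each direction we attach two scalar functions of $(x,z)$:

$$
h=\sum_{j=1}^n\big[m_j(x)\,z_j+t_j(x)\,(z_j^2-1)\big],
\qquad
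a=\frac{x\cdot u(z)}{s}.
\tag{5}
$$

They are the first-order changes of $r$ and $w$ along the path (4).

**Theorem 1.** *For every data distribution with finite second moments and every square-integrable direction,*

$$
\boxed{\;\delta^2\mathcal L=-\,\mathbb E\,(h-a)^2-\frac1{s^2}\,\mathbb E\big[u^\top(sI-\Sigma)\,u\big].\;}
\tag{6}
$$

*Consequently, $\delta^2\mathcal L<0$ in every nonzero direction if and only if*

$$
s>\lambda.
\tag{7}
$$

*If $s<\lambda$, the ELBO rises above $\mathcal L^*$ along some regular direction.*

The first term of Eq. (6) penalizes an encoder that fails to follow the decoder. The second term does not involve the encoder, and it contains the threshold. Appendix A gives the proof.

### Finite perturbations

The completed square is the second-order form of $\ln y\le y-1$. Applying that inequality directly to Eq. (3) removes the encoder at any distance from collapse.

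**Theorem 2.** *For every decoder and every encoder density, Gaussian or not,*

$$
\Delta\le\mathbb E\,F\big(f(z)\big)-1,
\qquad
F(y)=\Big\langle e^{(x\cdot y-|y|^2/2)/s}\Big\rangle .
\tag{8}
$$

*This has two consequences.*

*(a) For Gaussian data, collapse is a global maximizer of the ELBO if and only if $s\ge\lambda$. It is the only one if $s>\lambda$.*

*(b) Suppose that $s>\lambda$ and $\langle e^{c|x|}\rangle<\infty$ for some $c>0$. Then there is $\rho>0$ such that collapse is the only maximizer among all encoders and all decoders with $\sup_z|f(z)|\le\rho$.*

The proof is in Appendix B, and Theorem 1 does not depend on it. Part (a) concerns the data treated in the derivation of [3]. It also confirms a phase transition for those data. The optimal gain $\sup\Delta$ is positive for $s<\lambda$ and zero for $s\ge\lambda$, so it is not analytic at $s=\lambda$.

### Check on a linear model

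Let $v$ be a unit eigenvector of $\Sigma$ for $\lambda$, and take

$$
u(z)=z_1v,\qquad m(x)=\Big(\frac{v\cdot x}{s},0,\dots,0\Big),\qquad t=0.
\tag{9}
$$

Along this path the ELBO can be computed exactly. We have

$$
\mathbb E[r\,x\cdot f]=\frac{\varepsilon^2\lambda}{s},\qquad
\mathbb E[r|f|^2]=\varepsilon^2\Big(1+\frac{\varepsilon^2\lambda}{s^2}\Big),\qquad
K=\frac{\varepsilon^2\lambda}{2s^2},
$$

and therefore

$$
\Delta=\frac{\lambda-s}{2s^2}\,\varepsilon^2-\frac{\lambda}{2s^3}\,\varepsilon^4 .
$$

This agrees with Eq. (6), since $h=a$ for the direction (9).

### Check on a two-point dataset

For general data, condition (7) does not imply global optimality. We use Eq. (2) without centering. Let $x_1=1$ with probability $10^{-3}$ and $x_1=0$ otherwise, and let all other coordinates be zero. Then $\lambda=\operatorname{Tr}\Sigma=0.000999$.

Take $\sigma=1$, $\mu_1=8x_1$ and $f_1(z)=\mathbf 1\{z_1>4\}$, with the other components of $\mu$ and $f$ equal to zero. The mean squared error is the probability that a standard normal variable exceeds $4$, which is below $10^{-4}$. Also $K=10^{-3}\cdot8^2/2=0.032$. At $s=0.01>10\lambda$,

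$$
\Delta>\frac{0.000999-0.0001}{0.02}-0.032>0.01 .
$$

So collapse is stable here but not optimal.

### Extension to $\beta$-VAE

The $\beta$-VAE [17] replaces $K$ by $\beta K$ in Eq. (2), with $\beta>0$. Its gain over collapse equals $\beta$ times the expression (3) evaluated at variance $\beta s$. Both theorems therefore carry over with $s$ replaced by $\beta s$. In particular, the criterion becomes $\beta s>\lambda$, as stated in [3].

## 5. Applicability to data and architectures

### Data

Theorem 1 needs only that $\Sigma$ exists. The data need not have a density, and $\Sigma$ may be singular. Theorem 2(b) applies to every bounded distribution, and hence to every finite training set.

By Eq. (8), collapse is globally optimal whenever $F\le1$ everywhere. This holds exactly when $s$ is at least the sub-Gaussian variance proxy of the data. Wang and Gündüz [18] show that the same proxy governs the zero-rate slope of the rate–distortion function of Gaussian mixtures.

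### Architectures

The upper bounds are statements about functions, so they hold for any family of networks representing those functions. The instability for $s<\lambda$ needs only the linear maps (9). As in [3], the results describe the objective and make no claim about the path that an optimizer takes.

## 6. Conclusions

The criterion of [3] follows from completing one square in the encoder's density ratio. The identity (6) gives stability, marginality and instability together, without a choice of basis or an assumption on the shape of the data. Its finite version gives global optimality for Gaussian data.

For non-Gaussian data, the threshold for global optimality lies between $\lambda$ and the sub-Gaussian variance proxy. We leave open its exact value for Gaussian encoders.

## Appendix A. Derivation of criterion (7)

**The limit.** Fix a regular direction. Along the path (4),

$$
\ln r=\sum_{j=1}^n\left[\frac{z_j^2}{2}-\frac{(z_j-\varepsilon m_j)^2}{2(1+\varepsilon t_j)^2}-\ln(1+\varepsilon t_j)\right].
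\tag{A.1}
$$

At $\varepsilon=0$ this vanishes and has derivative $h$, so $(r-1)/\varepsilon\to h$ pointwise. We have $\mathbb E\,r=1$. We also have $\mathbb E\,a=0$, because $x$ is centered and independent of $z$. Hence Eq. (3) can be written as

$$
\frac{2\Delta}{\varepsilon^2}
=\mathbb E\left[\,2a\,\frac{r-1}{\varepsilon}-r\,\frac{|u|^2}{s}-2\,\frac{r\ln r-r+1}{\varepsilon^2}\right].
\tag{A.2}
$$

Since $r\ln r-r+1\sim\frac12(r-1)^2$ as $r\to1$, letting $\varepsilon\to0$ gives

$$
\delta^2\mathcal L=\mathbb E\left[\,2ha-\frac{|u|^2}{s}-h^2\right].
\tag{A.3}
$$

Dominated convergence justifies the limit. For small $|\varepsilon|$, Eq. (A.1) gives $|\ln r|\le C|\varepsilon|(1+|z|^2)$ uniformly in $x$, and so $|r-1|\le C'|\varepsilon|e^{|z|^2/8}$. Moreover $0\le r\ln r-r+1\le(r-1)^2$. The integrand of Eq. (A.2) is therefore bounded by a constant times $(1+|a|+|u|^2)e^{|z|^2/4}$, which is integrable.

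**The square.** By independence of $x$ and $z$,

$$
\mathbb E\,a^2=\frac{\mathbb E[u^\top\Sigma u]}{s^2},
\qquad
\mathbb E\,h^2=\big\langle|m|^2+2|t|^2\big\rangle .
\tag{A.4}
$$

Thus the form (A.3) is continuous in the $L^2$ norm of $(u,m,t)$. Regular directions are dense, so Eq. (A.3) holds for all square-integrable directions. Substituting $2ha-h^2=a^2-(h-a)^2$ and the first formula of (A.4) gives Eq. (6).

**The sign.** If $s>\lambda$, both terms of Eq. (6) are nonpositive. The second vanishes only if $u=0$. In that case $a=0$, and the first vanishes only if $h=0$, which means $m=t=0$.

If $s\le\lambda$, the direction (9) has $h=a$, so $\delta^2\mathcal L=(\lambda-s)/s^2\ge0$. For $s<\lambda$ this value is positive, and by continuity it remains positive for nearby regular directions. Along those, $\Delta>0$ for small $\varepsilon\ne0$. This proves Theorem 1. ∎

## Appendix B. Derivation of bound (8)

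We may assume $\mathcal L>-\infty$. By Eq. (3) and $\ln y\le y-1$, with the convention $0\ln0=0$,

$$
\Delta=\mathbb E\Big[r\ln\frac{e^{w}}{r}\Big]\le\mathbb E\,[e^{w}-r]=\mathbb E\,F\big(f(z)\big)-1 .
$$

(a) For Gaussian data,

$$
F(y)=\exp\left[-\frac{y^\top(sI-\Sigma)\,y}{2s^2}\right].
$$

If $s\ge\lambda$, then $F\le1$ and so $\Delta\le0$. If $s>\lambda$, then $F(y)<1$ for $y\neq0$, so $\Delta=0$ forces $f=0$ almost everywhere. Then $\Delta=-K$, which vanishes only when the encoder equals the prior. If $s<\lambda$, the path (9) has $\Delta>0$ for small $\varepsilon\neq0$.

(b) The exponential moment makes $F$ smooth near the origin, with

$$
F(y)=1-\frac{y^\top(sI-\Sigma)\,y}{2s^2}+O(|y|^3).
$$

Since $s>\lambda$, there is $\rho>0$ such that $F(y)<1$ for $0<|y|\le\rho$. The argument of part (a) then applies to every decoder with $\sup_z|f(z)|\le\rho$. ∎

## References

[1] D. P. Kingma, M. Welling, Auto-encoding variational Bayes, arXiv:1312.6114 (2013).

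[2] S. R. Bowman, L. Vilnis, O. Vinyals, A. M. Dai, R. Jozefowicz, S. Bengio, Generating sentences from a continuous space, arXiv:1511.06349 (2015).

[3] Z. Li, F. Zhang, Z. Zhang, Y. Chen, Posterior collapse as a phase transition in variational autoencoders, arXiv:2510.01621 (2025).

[4] M. E. Tipping, C. M. Bishop, Probabilistic principal component analysis, Journal of the Royal Statistical Society B 61 (1999) 611–622.

[5] J. Lucas, G. Tucker, R. Grosse, M. Norouzi, Don't blame the ELBO! A linear VAE perspective on posterior collapse, Advances in Neural Information Processing Systems 32 (2019).

[6] Z. Wang, L. Ziyin, Posterior collapse of a linear latent variable model, Advances in Neural Information Processing Systems 35 (2022).

[7] Z. Li, Residual spectral instabilities in representation learning, arXiv:2610.11257 (2026).

[8] D. Doutsas, B. Figliuzzi, Beyond Gaussian and Dirichlet β-VAEs: Critical thresholds for the local stability of posterior collapse, arXiv:2612.25602 (2026).

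[9] K. Rose, E. Gurewitz, G. C. Fox, Statistical mechanics and phase transitions in clustering, Physical Review Letters 65 (1990) 945–948.

[10] K. Rose, Deterministic annealing for clustering, compression, classification, regression, and related optimization problems, Proceedings of the IEEE 86 (1998) 2210–2239.

[11] T. Wu, I. Fischer, I. L. Chuang, M. Tegmark, Learnability for the information bottleneck, arXiv:1907.07331 (2019).

[12] D. J. Rezende, F. Viola, Taming VAEs, arXiv:1810.00597 (2018).

[13] S. Kullback, Information Theory and Statistics, Wiley, 1959.

[14] R. E. Blahut, Computation of channel capacity and rate-distortion functions, IEEE Transactions on Information Theory 18 (1972) 460–473.

[15] B. G. Lindsay, The geometry of mixture likelihoods: A general theory, Annals of Statistics 11 (1983) 86–94.

[16] T. M. Cover, J. A. Thomas, Elements of Information Theory, 2nd ed., Wiley, 2006.

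[17] I. Higgins et al., β-VAE: Learning basic visual concepts with a constrained variational framework, International Conference on Learning Representations (2017).

[18] W. Wang, D. Gündüz, Rate-distortion theory of Gaussian mixtures via posterior label sampling, arXiv:2610.15549 (2026).
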